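# Classification of Group Affine Dynamics on Multi-Frame Groups via Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant filters are best suited to navigation models whose dynamics are group affine. Liu and Shen listed such dynamics on the multi-frame group, starting from a description of its automorphisms whose completeness they do not prove in detail. This letter gives a short, self-contained proof of the classification that needs neither the automorphism group nor the structure theory of Lie algebras. The vector field is averaged over the rotations, evaluated on two commuting translations, and then determined by the rotations that fix one vector. In spatial dimension $d\ge3$ this yields the list of Liu and Shen, with one index corrected. For $d=1,2$ their list is incomplete in general. The same argument supplies the missing terms and shows exactly when nothing is missing.

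## I. Introduction

Linear observed systems carry the error autonomy of linear systems over to Lie groups [2], [3]. Their dynamics are *group affine*, a property on which the stability analysis of the invariant extended Kalman filter rests. It is therefore useful to know all group affine dynamics on a given state group. Barrau and Bonnabel introduced the two-frame group (TFG) and proved that their natural vector dynamics, whose coefficients commute with the rotations, are group affine [4]. Van Goor, Hamel and Mahony showed that conjugation by the matrix group $\mathrm{SIM}_2(3)$ produces automorphisms of $\mathrm{SE}_2(3)$, and hence group affine vector fields [5]. These results construct examples. A classification must also show that there are no others.

Liu and Shen [1] chained several TFGs into the multi-frame group (MFG). Their main result, Theorem 3 of [1], lists the group affine dynamics on it. Their argument differentiates curves in $\mathrm{Aut}(\mathrm{MFG})$, so the difficulty lies in the description of that group [1, Thm. 2], which is attributed to direct calculation. The description cannot be quoted as it stands: for example, it omits the exchange of two diagonal blocks. The standard way to repair this route is to pass to derivations of the Lie algebra [6], [7] and compute them by structure theory. Ding [8] performs such a computation for the Euclidean algebra in dimension at least four, using the semisimplicity of $\mathfrak{so}(d)$. This corresponds to one block with one vector.

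We work directly with the identity that defines a group affine field, and treat all blocks at once. The only tool beyond matrix algebra is the invariant integral on the rotation group. The three devices in the proof are classical. The first is the averaging argument that trivializes cocycles of a compact group. The second is the symmetric–skew argument behind the uniqueness of the Levi-Civita connection [9]. The third is an elementary case of Schur's lemma. The passage from blocks to chain variables follows [1].

The contributions are:

- a three-step proof that, for $d\ge3$, every continuous group affine field on an MFG has the block form $\dot X_i=S_iX_i+X_iW_i$;
- a derivation from this of the equations of [1, Thm. 3] for $d\ge3$, with a necessary correction of one index;
- the full classification for $d=1,2$, where that theorem is false in general.

## II. Preliminaries

Let $G$ be a matrix Lie group with Lie algebra $\mathfrak g$. A vector field on $G$ is a matrix-valued map $f$ with $f(\chi)\chi^{-1}\in\mathfrak g$ for all $\chi\in G$. It is *group affine* [2] if

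$$f(\chi\chi')=f(\chi)\chi'+\chi f(\chi')-\chi f(I)\chi'\qquad(\chi,\chi'\in G).\tag{1}$$

A system $\dot\chi=f_u(\chi)$ is group affine if $f_u$ is so for each input value $u$. We fix $u$ and assume only that $f$ is continuous.

Condition (1) is linear in $f$, and every map $\chi\mapsto S\chi+\chi W$ satisfies it. For a field $D$ with $D(I)=0$, it becomes the Leibniz rule

$$D(\chi\chi')=D(\chi)\chi'+\chi D(\chi').\tag{2}$$

We use one standard fact [10]. A compact group $K$ carries a probability measure $dQ$ such that $\int F(CQ)\,dQ=\int F(Q)\,dQ$ for every $C\in K$ and every continuous $F$.

*Remark 1.* In [1] the class is defined by a factorization of the flow, $\Phi^\tau(\chi)=\psi_\tau(\chi)\Phi^\tau(I)$ with $\psi_\tau\in\mathrm{Aut}(G)$. For systems with well-defined smooth flows this is equivalent to (1) [3], as follows.

Given the factorization, the product rule shows that $D=\dot\psi_\tau\circ\psi_\tau^{-1}$ obeys (2). With $B=\Phi^\tau(I)$, the velocity at $\chi$ is

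$$D(\chi B^{-1})B+\chi B^{-1}\dot B=D(\chi)+\chi\big[D(B^{-1})B+B^{-1}\dot B\big],$$

which satisfies (1). Conversely, given (1), the field $D(\chi)=f(\chi)-\chi f(I)$ obeys (2), and $f(\chi\chi')=D(\chi)\chi'+\chi f(\chi')$. By uniqueness of solutions, the flow $\psi_\tau$ of $D$ preserves products, and $\Phi^\tau(\chi)=\psi_\tau(\chi)\Phi^\tau(I)$.

## III. Block Structure of Multi-Frame Groups

Put $q=n+m$ and $N=s+t+1$. The group $\mathrm{TFG}(d,n,m)$ and the Lie algebra $\mathfrak{sim}_q(d)$ consist, respectively, of the matrices

$$T=\begin{bmatrix}R&r\\0&I\end{bmatrix},\qquad \begin{bmatrix}\theta&\gamma\\0&L\end{bmatrix},$$

where $R\in\mathrm{SO}(d)$, $\theta\in\mathbb R^{d\times d}$ is skew, $r,\gamma\in\mathbb R^{d\times q}$ and $L\in\mathbb R^{q\times q}$.

**Definition 1** ([1]). An element of $\mathrm{MFG}(d,n,m,s,t)$ consists of a core $T_0$, a left chain ${}^lT_1,\dots,{}^lT_s$ and a right chain ${}^rT_1,\dots,{}^rT_t$, all in TFG. Write

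$${}^lX_j={}^lT_j\cdots{}^lT_1T_0,\qquad {}^rX_j=T_0\,{}^rT_1\cdots{}^rT_j,\qquad {}^lX_0={}^rX_0=T_0 .$$

The product with a primed element has core $T_0T_0'$. Omitting the chain superscripts, its left entries are $T_jX_{j-1}T_j'X_{j-1}^{-1}$ and its right entries are $(X_{j-1}')^{-1}T_jX_{j-1}'T_j'$.

These entries equal $(X_jX_j')(X_{j-1}X_{j-1}')^{-1}$ and $(X_{j-1}X_{j-1}')^{-1}(X_jX_j')$, respectively. So the $N$ cumulative products multiply independently. They also determine the $T_j$, and therefore identify MFG with the direct product $\mathrm{TFG}^N$. We call them the *blocks* and enumerate them as

$$X_i=\begin{bmatrix}Q_i&p_i\\0&I\end{bmatrix},\qquad i=1,\dots,N.$$

After a fixed reordering of rows and columns, $\mathrm{diag}(X_1,\dots,X_N)$ becomes

$$\chi=\begin{bmatrix}Q&p\\0&I\end{bmatrix},\qquad Q=\mathrm{diag}(Q_i)\in K,\quad p=\mathrm{diag}(p_i)\in\mathcal P.$$

Here $K=\mathrm{SO}(d)^N$, and $\mathcal P$ is the vector space of block-diagonal matrices with $N$ blocks of size $d\times q$. We regard $K$ as the subgroup $p=0$. A tangent vector to MFG has zero lower rows and its upper-right part in $\mathcal P$.

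The next theorem takes the place of the automorphism group and contains the whole difficulty.

**Theorem 1.** *Let $d\ge3$. A continuous vector field on MFG is group affine if and only if it has the form*

$$\dot X_i=S_iX_i+X_iW_i,\qquad i=1,\dots,N,\tag{3}$$

*where $S_i,W_i\in\mathfrak{sim}_q(d)$ have opposite lower-right blocks.*

*Proof.* For any $d$, the field (3) satisfies (1). It is tangent to MFG, because its lower rows vanish and its rotation part is $\theta Q_i+Q_i\omega$ with $\theta,\omega$ skew. Conversely, let $f$ be continuous and group affine.

*Step 1: average over the rotations.* Set

$$U=\int_K f(Q)Q^{-1}\,dQ\in\mathfrak g,\qquad V=f(I)-U\in\mathfrak g .$$

For $C\in K$, invariance of the integral and (1) give

$$UC=\int_K f(CQ)Q^{-1}\,dQ=f(C)+CU-Cf(I)=f(C)-CV .$$

Thus the group affine field $D(\chi)=f(\chi)-U\chi-\chi V$ vanishes on $K$, and in particular obeys (2). If $q=0$, then $\mathrm{MFG}=K$ and the proof is finished. Assume $q\ge1$.

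*Step 2: commute two translations.* For $x\in\mathcal P$ write

$$H(x)=\begin{bmatrix}I&x\\0&I\end{bmatrix},\qquad D(H(x))=\begin{bmatrix}a(x)&b(x)\\0&0\end{bmatrix}.$$

By tangency, $a(x)$ is block-diagonal and skew, and $b(x)\in\mathcal P$. Applying (2) to $H(x+y)=H(x)H(y)$ gives

$$b(x+y)=b(x)+b(y)+a(x)y.\tag{4}$$

Hence $a(x)y=a(y)x$. The function $h(x,y,z)=\mathrm{tr}\big(z^{\top}a(x)y\big)$ on $\mathcal P^3$ is therefore symmetric in its first two arguments and skew in its last two. So

$$h(x,y,z)=h(y,x,z)=-h(y,z,x)=-h(z,y,x)=h(z,x,y)=h(x,z,y)=-h(x,y,z),$$

and $h=0$. Taking $z=a(x)y$ gives $a(x)y=0$ for all $y\in\mathcal P$, so $a=0$. By (4) the continuous map $b$ is additive, hence linear.

Now apply (2) to $\chi=H(p)Q$ and to $QH(p)=H(Qp)Q$. Since $D(Q)=0$, we obtain

$$D(\chi)=\begin{bmatrix}0&b(p)\\0&0\end{bmatrix},\qquad b(Qp)=Q\,b(p).\tag{5}$$

*Step 3: fix one vector.* Let $E_{ic}\in\mathcal P$ have a single nonzero entry, a $1$ in the first row and $c$-th column of block $i$. By (5), every $Q$ that fixes $E_{ic}$ also fixes $b(E_{ic})$. Such a $Q$ may rotate the other blocks arbitrarily, and may rotate the last $d-1\ge2$ rows of block $i$ arbitrarily. Hence $b(E_{ic})$ is supported on the first row of block $i$.

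Take that row as the $c$-th row of a $q\times q$ matrix $\Lambda_i$, and put $\Lambda=\mathrm{diag}(\Lambda_i)$. Then $b(E_{ic})=E_{ic}\Lambda$, and so $b(QE_{ic})=QE_{ic}\Lambda$. The matrices $QE_{ic}$ span $\mathcal P$, whence $b(p)=p\Lambda$ for all $p$.

With $Z=\mathrm{diag}(0,\Lambda)$, this says $D(\chi)=\chi Z-Z\chi$. Therefore

$$f(\chi)=(U-Z)\chi+\chi(V+Z),$$

which is (3). ∎

Only Step 3 uses $d\ge3$. The coefficients are given by explicit linear formulas in $f$, so they are continuous in the input whenever $f_u(\chi)$ is jointly continuous.

## IV. Linear Observed Systems on MFGs

### A. Classification of Group Affine Dynamics

It remains to rewrite (3) in the chain variables. We treat one chain at a time and omit its superscript. Let $(R_j,r_j)$ be the components of $T_j$, and let $(Q_j,p_j)$ be those of $X_j$. With $Q_{-1}=I$,

$$\begin{aligned}
\text{left:}\quad&Q_j=R_j\cdots R_0,&&p_j=r_j+R_jp_{j-1}=\sum_{k=0}^{j}Q_jQ_k^{-1}r_k,\\
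\text{right:}\quad&Q_j=R_0\cdots R_j,&&p_j=p_{j-1}+Q_{j-1}r_j=\sum_{k=0}^{j}Q_{k-1}r_k .
\end{aligned}\tag{6}$$

Name the coefficients of the core block by

$$S_0=\begin{bmatrix}\theta_0&\gamma_0\\0&{}^lL_0\end{bmatrix},\qquad W_0=\begin{bmatrix}\omega_0&\rho_0\\0&{}^rL_0\end{bmatrix},\qquad {}^lL_0=-{}^rL_0 .$$

For $j\ge1$, put $\bar L_j=L_{j-1}-L_j$ and name the others by

$$\begin{aligned}
\text{left:}\quad&S_j=\begin{bmatrix}\theta_j&\gamma_j\\0&L_j\end{bmatrix},&&W_j-W_{j-1}=\begin{bmatrix}\omega_j&\rho_j\\0&\bar L_j\end{bmatrix},\\
\text{right:}\quad&W_j=\begin{bmatrix}\omega_j&\rho_j\\0&L_j\end{bmatrix},&&S_j-S_{j-1}=\begin{bmatrix}\theta_j&\gamma_j\\0&\bar L_j\end{bmatrix}.
\end{aligned}$$

A sequence is determined by its first term and its differences. So these parameters are free, and they describe each admissible family in (3) exactly once.

On the left chain $T_j=X_jX_{j-1}^{-1}$, and (3) gives

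$$\dot T_j=(S_jT_j-T_jS_{j-1})+X_j(W_j-W_{j-1})X_{j-1}^{-1}.$$

The upper rows of the two summands are

$$\begin{gathered}
\big[\,\theta_jR_j-R_j\theta_{j-1},\ \ \theta_jr_j+\gamma_j-R_j\gamma_{j-1}-r_jL_{j-1}\,\big],\\
\big[\,Q_j\omega_jQ_{j-1}^{-1},\ \ Q_j(\rho_j-\omega_jQ_{j-1}^{-1}p_{j-1})+p_j\bar L_j\,\big].
\end{gathered}$$

By (6), $p_j\bar L_j-r_jL_{j-1}=R_jp_{j-1}\bar L_j-r_jL_j$.

On the right chain $T_j=X_{j-1}^{-1}X_j$, and (3) gives

$$\dot T_j=(T_jW_j-W_{j-1}T_j)+X_{j-1}^{-1}(S_j-S_{j-1})X_j .$$

The upper rows of the two summands are

$$\begin{gathered}
\big[\,R_j\omega_j-\omega_{j-1}R_j,\ \ R_j\rho_j+r_jL_j-\omega_{j-1}r_j-\rho_{j-1}\,\big],\\
Q_{j-1}^{-1}\big[\,\theta_jQ_j,\ \ \theta_jp_j+\gamma_j-p_{j-1}\bar L_j\,\big].
\end{gathered}$$

The change from blocks to chain variables is a diffeomorphism, so the resulting equations are equivalent to (3). Adding the rows and applying Theorem 1 proves the main theorem.

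**Theorem 2.** *Let $d\ge3$. A system on $\mathrm{MFG}(d,n,m,s,t)$ that is continuous in the state is group affine if and only if its core obeys*

$$\begin{aligned}
\dot R_0&=\theta_0R_0+R_0\omega_0,\\
\dot r_0&=\theta_0r_0+\gamma_0+R_0\rho_0+r_0\,{}^rL_0,
\end{aligned}\tag{7}$$

*its left chain obeys, for $1\le j\le s$,*

$$\begin{aligned}
\dot R_j&=\theta_jR_j+R_j\big(Q_{j-1}\omega_jQ_{j-1}^{-1}-\theta_{j-1}\big),\\
\dot r_j&=R_jp_{j-1}\bar L_j-Q_j\omega_jQ_{j-1}^{-1}p_{j-1}+\gamma_j+Q_j\rho_j+\theta_jr_j-R_j\gamma_{j-1}-r_jL_j,
\end{aligned}\tag{8}$$

*and its right chain obeys, for $1\le j\le t$,*

$$\begin{aligned}
\dot R_j&=\big(Q_{j-1}^{-1}\theta_jQ_{j-1}-\omega_{j-1}\big)R_j+R_j\omega_j,\\
\dot r_j&=Q_{j-1}^{-1}\big(\theta_jp_j-p_{j-1}\bar L_j+\gamma_j\big)-\omega_{j-1}r_j-\rho_{j-1}+R_j\rho_j+r_jL_j .
\end{aligned}\tag{9}$$

*Here $Q_j,p_j$ are given by (6). The skew matrices $\theta_j,\omega_j$, the $d\times q$ matrices $\gamma_j,\rho_j$ and the $q\times q$ matrices $L_j$ are arbitrary functions of the input. They are chosen separately for the two chains, except that $\theta_0,\omega_0,\gamma_0,\rho_0$ are shared and ${}^lL_0=-{}^rL_0$.*

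*Remark 2.* Inserting the sums (6) into (7)–(9) gives equations (19)–(24) of [1] term by term, except as noted in Remark 3. Our $\theta_j,\omega_j$ are written $\theta_j^\times,\omega_j^\times$ there. The rotation products of [1] are $\bar R_{j,k+1}=Q_jQ_k^{-1}$ on the left chain and $\bar R_{k,j-1}=Q_{k-1}^{-1}Q_{j-1}$ on the right chain.

*Remark 3.* Equation (23) of [1] ends in $-r_jL_{j-1}$, whereas (8) ends in $-r_jL_j$. The correction is necessary. Take $s=1$, $t=0$, $q\ge1$ and ${}^lL_1=I$, with all other coefficients zero. The printed equations keep the rotations and $r_0$ constant and give $\dot r_1=-R_1r_0$. Then $\dot p_1=-Q_1Q_0^{-1}p_0$ depends on another block, so the system is not group affine by Theorem 1. The matrix equation (12) of [1] leads to the correct index.

### B. Classification in Dimensions One and Two

Let $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. Steps 1 and 2 hold in every dimension, so only the equivariant linear maps $b$ in (5) need to be revisited.

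**Theorem 3.** *For $d=2$, the continuous group affine fields on MFG are exactly the fields (3) with a term $Jp_iM_i$ added to each $\dot p_i$, where $M_i\in\mathbb R^{q\times q}$ is arbitrary. For $d=1$, they are exactly the affine differential equations in $(p_1,\dots,p_N)$.*

*The list (3), or equivalently (7)–(9), is complete if and only if*

$$d\ge3,\quad\text{or}\quad q=0,\quad\text{or}\quad(d,q)=(2,1),\quad\text{or}\quad(d,N)=(1,1).$$

*Proof.* Step 1 settles $q=0$, so let $q\ge1$. Every linear $b$ with $b(Qp)=Qb(p)$ defines by (5) a field obeying (2), because $b(p+Qp')=b(p)+Qb(p')$. It therefore suffices to list these maps.

For $d=1$ the group $K$ is trivial and $b$ is any linear map. The fields (3) give every affine equation within a block, but no coupling between blocks. They are thus complete exactly when $N=1$.

For $d=2$, rotating the other blocks still shows that $b(E_{ic})$ is supported on block $i$. Take its two rows as the $c$-th rows of $\Lambda_i$ and $M_i$. Since $J$ commutes with $\mathrm{SO}(2)$, the spanning argument of Step 3 gives

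$$b(p)_i=p_i\Lambda_i+Jp_iM_i .$$

Every such map is equivariant.

If $M_i=\mu I$, which is automatic for $q=1$, the new term is produced by (3) with $S_i=-W_i=\mathrm{diag}(\mu J,0)$. Conversely, in (3) the part of $\dot p_i$ that is linear in $p_i$ has the form $\mu Jp_i-p_iL$. Suppose this equals $Jp_iM_i$ for all $p_i$. Choosing $p_i$ with zero second row and comparing second rows gives $M_i=\mu I$. For $q\ge2$, any nonscalar $M_i$ therefore gives a field outside (3). ∎

By (6), the new planar terms in $\dot r_0$, in the left $\dot r_j$ and in the right $\dot r_j$ are, respectively,

$$Jr_0M_0,\qquad J(p_jM_j-R_jp_{j-1}M_{j-1}),\qquad JQ_{j-1}^{-1}(p_jM_j-p_{j-1}M_{j-1}).$$

The simplest missing system lives on $\mathrm{TFG}(2,2,0)$ with $r=[x_1,\ x_2]$. It is $\dot R=0$, $\dot x_1=0$, $\dot x_2=Jx_1$.

### C. Algebraic Observations

The companion formulas of [1, Thm. 4] also follow from (6). The observations admitted there are the first $d$ entries of $\Sigma X_j^{\pm1}\Sigma^{-1}v$, where $v$ is a constant vector and

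$$\Sigma=\begin{bmatrix}\Omega&\varrho\\0&A\end{bmatrix},\qquad\Omega\in\mathrm{SO}(d),\quad A\in\mathrm{GL}(q,\mathbb R),$$

is constant. Since $v$ is arbitrary, we may write $\Sigma^{-1}v=(\Omega^{-1}v_1,\,v_2)$ with arbitrary $v_1\in\mathbb R^d$ and $v_2\in\mathbb R^q$. The two signs then give

$$\begin{aligned}
\bar w&=\Omega Q_j\Omega^{-1}v_1+(\varrho+\Omega p_j)v_2,\\
\underline w&=\Omega Q_j^{-1}\Omega^{-1}v_1+(\varrho-\Omega Q_j^{-1}p_j)v_2 .
\end{aligned}$$

Inserting (6) yields equations (30)–(35) of [1], for every $d$. This describes the observations admitted in [1]. We make no claim about arbitrary actions of MFG on vector spaces.

## V. Application in Navigation

For $d\ge3$, Theorem 1 gives a quick test: in a group affine system, each cumulative product must evolve independently of the others.

Consider the depth-camera and inertial model of [1] on $\mathrm{MFG}(3,2,0,0,1)$. Without noise, the attitude obeys $\dot R=R\omega$ with $\omega$ skew, and the camera-to-IMU rotation $R_c$ is constant. The cumulative rotations are $Q_0=R$ and $Q_1=RR_c$, so

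$$\dot Q_1=Q_0\,\omega\,Q_0^{-1}Q_1 .$$

For $\omega\ne0$ the right-hand side depends on $Q_0$. The model is therefore not group affine, as observed in [1], and the chain equations are not needed to see this.

## VI. Conclusion

An average over the rotations, the commutation of translations and a stabilizer argument suffice to classify group affine dynamics on multi-frame groups. For $d\ge3$ they give the equations of Liu and Shen with one index corrected. For $d=1,2$ they also give the terms that those equations omit.
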